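# SHARP GRADIENT COMPLEXITY FOR STEIN VARIATIONAL GRADIENT DESCENT WITH REWEIGHTED KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the number of gradient evaluations needed by Stein Variational Gradient Descent (SVGD) depends on the reweighting of its kernel. Let $p_*\propto e^{-f_*}$ be a smooth dissipative target on $\mathbb R^d$, with $d$ fixed. We run discrete-time SVGD with $N$ particles along an annealing path. The kernel is a Gaussian kernel divided by the square root of the density in each argument, switched off where the density is below about $1/N$. For every $\delta>0$, after at most $N^\delta$ iterations and conditionally on an event of overwhelming probability, each particle is within KL divergence $N^{-1+\delta}$ of $p_*$. The particles also integrate all smooth functions with error $N^{-1+\delta}$, which is nearly optimal for $N$ equally weighted points. Accuracy $\epsilon$ thus costs $\epsilon^{-1-O(\delta)}$ evaluations, against $\epsilon^{-2}$ for Monte Carlo. Reweighting is necessary for this gain. Among schemes with stable steps, nearly constant bandwidth and a kernel diagonal growing at most like $p_*^{-\alpha}$, the optimal cost exponent is exactly $2-\alpha$ for every $\alpha\in[0,1]$.

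## 1 INTRODUCTION

Expectations under an unnormalized density are usually computed by averaging over samples. Langevin methods produce samples whose law converges quickly in Kullback–Leibler (KL) divergence. However, an average of $N$ independent samples has error of order $N^{-1/2}$, so accuracy $\epsilon$ takes $\epsilon^{-2}$ of them. SVGD (Liu & Wang, 2016) lets the samples repel each other. The hope is to keep the convergence of Langevin methods while using each sample more efficiently.

Most of the theory concerns the kernel Stein discrepancy (KSD). Population rates were given by Korba et al. (2020) and Salim et al. (2022), and the first finite-particle rate by Shi & Mackey (2023). Banerjee et al. (2025) reached time-averaged KSD of order $N^{-1/2}$, and Z. Liu et al. (2026) obtain this in $N^2$ iterations under weaker assumptions. Related bounds cover long-time propagation of chaos (Balasubramanian et al., 2026) and SVGD with added noise (Banerjee & Kim, 2026). None of these bounds improves on Monte Carlo.

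A second line of work changes the kernel. Anonymous (n.d.) observed that smoothing kernels make the velocity vanish where the density is low, and proposed the kernel $p_*(x)^{-1/2}k_\sigma(x-y)p_*(y)^{-1/2}$. That paper gives local KL convergence of the population flow, up to a small error, assuming that the whole trajectory stays smooth and warm. Weighted kernels also appear in Han & Liu (2018) and Duncan et al. (2023). Carrillo et al. (2024) proved a Stein log-Sobolev inequality for weighted kernels of low regularity and conjectured that exponential weights are needed for it. Carrillo et al. (2026) studied the limit of vanishing bandwidth. These convergence results concern infinitely many particles in continuous time. There a kernel can be multiplied by any constant, so the results do not say how much computation reweighting saves.

This paper answers that question. Our contributions are the following.

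- Annealed SVGD with the reweighted kernel reaches KL divergence and integration error $N^{-1+\delta}$ within $N^\delta$ iterations. The result holds for the last iterate, from a Gaussian start, with no injected noise and no assumption on the trajectory.
- With stable steps and nearly constant bandwidth, kernels whose diagonal grows at most like $p_*^{-\alpha}$ need about $\epsilon^{-(2-\alpha)}$ gradient evaluations, even when chosen adaptively. This bound is attained. Bounded kernels therefore do not beat Monte Carlo in the worst case, and the power $p_*^{-1/2}$ in each argument is the smallest that gives the optimal cost.

## 2 Preliminaries

This section defines the algorithms, their cost, and the strength of a reweighting.

**Notations.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mu(\varphi)=\int\varphi\,d\mu$. The ball with center $x$ and radius $r$ is $\mathcal B(x,r)$, and $\mathcal B_r=\mathcal B(0,r)$. The density of $\mathcal N(0,\sigma^2I)$ is $k_\sigma$. With $\nu$ a multi-index, set
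$$\|\varphi\|_{m,q}=\max_{|\nu|\le m}\sup_x\langle x\rangle^{-q}|\partial^\nu\varphi(x)|,\qquad \mathrm{err}_m(\mu)=\sup_{\|\varphi\|_{m,0}\le1}|\mu(\varphi)-p_*(\varphi)|.$$

### 2.1 SVGD with annealing

Draw $X_0^1,\dots,X_0^N$ independently from $p_0\propto e^{-f_0}$. An *SVGD scheme* performs, for $0\le n<T$, the update
$$X_{n+1}^i=X_n^i+\frac1N\sum_{j=1}^N\Big[\nabla_yK_n(X_n^i,X_n^j)-K_n(X_n^i,X_n^j)\nabla f^{(n)}(X_n^j)\Big].\tag{1}$$
Here $K_n(x,y)$ is a smooth positive semidefinite kernel that includes the step size. The potential $f^{(n)}$ is a convex combination of $f_0$ and $f_*$. Ordinary SVGD takes $f^{(n)}=f_*$, and other choices give annealed SVGD (Han & Liu, 2018; D'Angelo & Fortuin, 2021).

Let $\mu_n$ be the empirical measure of $X_n=(X_n^i)_i$. The *cost* of the scheme is $NT$, the number of evaluations of $(f_*,\nabla f_*)$ at the particles.

### 2.2 Strength of reweighting

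For $\alpha\in[0,1]$, a bandwidth $\sigma\in(0,1]$ and constants $(M_j)_{j\ge0}$, consider the condition
$$\partial_x^\nu\partial_y^\nu K_n(x,y)\big|_{y=x}\le M_{|\nu|}\,\sigma^{2-2|\nu|}\langle x\rangle^{2|\nu|}e^{\alpha f^{(n)}(x)}\quad\text{for all }n,x,\nu.\tag{2}$$
The case $\alpha=0$ contains the Gaussian and inverse multiquadric kernels of bandwidth $\sigma$, normalized to one on the diagonal, with step size $O(\sigma^2)$. Multiplying these by $e^{\alpha f^{(n)}/2}$ in each argument gives exponent $\alpha$. The reweighting of Anonymous (n.d.) is $\alpha=1$.

## 3 COMPLEXITY OF SVGD

We state the upper bound first and then the matching lower bounds. Appendix A compares them with earlier results.

Fix constants $c_0>0$ and $(L_j)_{j\ge0}$. Let $\mathcal F$ be the convex class of smooth functions satisfying the following.

- **[A$_1$]** $|f(0)|\le L_0$, $|\nabla f(0)|\le L_1$, and $\sup|\nabla^jf|\le L_j$ for $j\ge2$.
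- **[A$_2$]** $x\cdot\nabla f(x)\ge c_0|x|^2-L_0$.

Examples are Gaussian mixtures with a common covariance and logistic regression posteriors with a Gaussian prior. Every $f\in\mathcal F$ satisfies $c|x|^2-C\le f\le C\langle x\rangle^2$ and $|\nabla f|\le C\langle x\rangle$.

### 3.1 Convergence with reweighted kernels

Fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta=0$ on $(-\infty,1/8]$ and $\beta=1$ on $[1/4,\infty)$. Put $f_s=(1-\beta(s))f_0+\beta(s)f_*$ and $\pi_s=e^{-f_s}/Z_s$. Given $\alpha\in[0,1]$ and $\delta\in(0,1)$, set
$$\eta=N^{-\delta/3},\quad \sigma=\eta^{1/(6d+12)},\quad\theta=\frac1{N\eta^2},\quad T=\lceil\eta^{-2}\theta^{\alpha-1}\rceil,\quad\gamma=\frac1{\eta T}.\tag{3}$$
At iteration $n$ we take $s=n/T$, $f^{(n)}=f_s$, and
$$K_n(x,y)=\gamma\,w_s(x)k_\sigma(x-y)w_s(y),\qquad w_s=a_se^{f_s/2},\qquad a_s=\frac1{1+\theta e^{f_s}}.\tag{4}$$
The factor $a_s$ switches the kernel off where $e^{-f_s}\ll\theta$. No normalizing constant is needed.

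The main case is $\alpha=1$, and smaller $\alpha$ only means shorter steps. Since $\gamma w_s^2\le\eta e^{\alpha f_s}(\theta e^{f_s})^{1-\alpha}a_s^2\le\eta e^{\alpha f_s}$, the Leibniz rule gives Eq. 2 with $M_j=C_j\eta\sigma^{-d-2}$. These constants tend to zero as $N\to\infty$.

**Theorem 3.1.** *Let $\alpha\in[0,1]$ and $\delta\in(0,1)$. There are $m=m(d,\delta)$ and constants $c,N_0>0$ such that the following holds for all $f_0,f_*\in\mathcal F$ and $N\ge N_0$. The scheme of Eqs. 3–4 uses $T\le N^{1-\alpha+\delta}$ iterations. There is an event $\mathcal G$ of probability at least $1-e^{-c\log^2N}$ with these properties.*

*(i) $\mathrm{Law}(X_T\mid\mathcal G)\le e^{N^\delta}p_*^{\otimes N}$ as measures, and for $1\le k\le N$,*
$$\mathrm{KL}\big(\mathrm{Law}(X_T^1,\dots,X_T^k\mid\mathcal G)\,\big\|\,p_*^{\otimes k}\big)\le N^\delta/\lfloor N/k\rfloor .$$

*(ii) On $\mathcal G$, $\ \mathrm{err}_m(\mu_T)\le N^{-1+\delta}$.*

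By (i), any $o(N^{1-\delta})$ of the particles are asymptotically indistinguishable from independent draws from $p_*$. By (ii), the full set has nearly the square of the Monte Carlo error.

**Remark 1.** The proof also gives (ii) for test functions of polynomial growth (Eq. 23). In addition, $|H_T|\le N^{-1+\delta}$ on $\mathcal G$ for the quantity in Eq. 10. The only unknown in that expression is $\log\int e^{-f_*}$, so the same run estimates it within $N^{-1+\delta}$. Han & Liu (2017) proposed estimating this constant along an SVGD run.

### 3.2 Necessity of reweighting

No equal-weight rule does much better than Theorem 3.1(ii).

**Proposition 3.2.** *For $f_*\in\mathcal F$ and each $m$, every empirical measure $\mu$ of $N$ points satisfies $\mathrm{err}_m(\mu)\ge cN^{-1}e^{-C\sqrt{\log N}}$.*

To bound the number of iterations from below, fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $\mathcal B_1$. Require $\|\nabla^2\chi\|\le1/2$ and $\chi=c_\chi>0$ on $\mathcal B_{1/2}$. We use
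$$f_0(x)=|x|^2/2,\qquad f_*(x)=|x|^2/2+\chi(x-z),\qquad z\in\mathbb R^d.$$
These potentials are strongly convex and lie in a single class $\mathcal F$.

**Theorem 3.3.** *For $\alpha\in[0,1)$ there is $c_1=c_1(d,\alpha)>0$ with the following property. Fix $\delta\in(0,1)$, an integer $m$, and $(M_j)$ with $M_0,M_1\le c_1$. For every small $\epsilon$ there is $z$ such that every SVGD scheme satisfying Eq. 2 and*
$$1\le NT\le\sigma^d\,\epsilon^{-(2-\alpha)+\delta}$$
*has $\mathrm{err}_m(\mu_T)>\epsilon$ with probability $1-o(1)$ as $\epsilon\to0$, uniformly over the schemes. The kernels and the annealing may depend on the target and on the whole history.*

*If also $N\ge1/\epsilon$, the law of a uniformly chosen final particle has KL divergence greater than $\epsilon$ from $p_*$. This remains true after conditioning on an event of probability $1-o(1)$.*

The condition $M_0,M_1\le c_1$ is what we mean by stable steps. It is the kind of restriction under which descent lemmas for SVGD are proved (Korba et al., 2020; Z. Liu et al., 2026).

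Take $N=\lceil\epsilon^{-1/(1-\delta)}\rceil$ in Theorem 3.1. This gives accuracy $\epsilon$ at cost $\epsilon^{-(2-\alpha)-O(\delta)}$, with $\sigma^d\ge\epsilon^{O(\delta)}$. Theorem 3.3 for $\alpha<1$, and Proposition 3.2 for $\alpha=1$, show that **the cost exponent $2-\alpha$ is sharp**.

**Remark 2.** The dimension is fixed, and we do not track its effect on the constants. The cost counts evaluations of the target, not the arithmetic in the kernel sums. The upper bound uses annealing and the cutoff $a_s$, and we do not claim it without them. The lower bounds do not apply to cubature with unequal weights.

## 4 Reweighted kernel for finitely many particles

Anonymous (n.d., Proposition 4.1) notes that the ideal weight is the inverse square root of the current density, which is unknown. Slow annealing keeps that density close to the known function $\pi_s$. The dynamics linearized at $\pi_s$ is then a Langevin diffusion wherever $\pi_s\gg\theta$, so the tails relax as fast as the bulk. This section turns that observation into four lemmas, proved in Appendix B.

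**Conventions.** Let $N$ be large, $R=\log N$, and $\Sigma=\sigma^{-2d-4}=\eta^{-1/3}$. Note that $N^{-2}\le\gamma\le\eta\le\sigma$. We write $X\lesssim Y$ for $X\le\exp(CR^{3/4})Y$. Any positive power of $\sigma$ absorbs such a factor. A quantity is *negligible* if it is at most $e^{-cR^2}$. Constants depend only on $d,\delta,\beta,\mathcal F$ and the orders of the norms involved. A subscript $n$ on a function of $s$ means $s=n/T$, and we omit subscripts when they are clear.

Direct computation gives
$$\theta w^2=a(1-a),\quad \nabla a=-a(1-a)\nabla f,\quad\nabla\log w=(a-\tfrac12)\nabla f,\quad 1-a\le\theta e^f,\quad w\le\theta^{-1}e^{-f/2}.\tag{5}$$
Hence $w\le\theta^{-1/2}/2$, $\pi(w^2)\lesssim1$ and $\pi(1-a)\lesssim\theta$. Each $\langle x\rangle^jw$ is negligible outside $\mathcal B_R$.

Let $\mathcal H$ be the $d$-fold product of the reproducing kernel Hilbert space of $k_\sigma$, with norm $\|\cdot\|$. The reproducing property gives, for $h\in\mathcal H$,
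$$|\partial^\nu h|\le C\sigma^{-d/2-|\nu|}\|h\|,\qquad|\partial^\nu(wh)|\le C\sigma^{-d/2-|\nu|}\langle x\rangle^{|\nu|}w\,\|h\|.\tag{6}$$
Let $\mathcal D_sF=\nabla\cdot F-\nabla f_s\cdot F$ and $\mathcal L_s=\mathcal D_s\nabla$. For a signed measure $\mu$, define $G_s[\mu]\in\mathcal H$ by $\langle G_s[\mu],h\rangle=\mu(\mathcal D_s(w_sh))$. The update becomes
$$X_{n+1}^i=X_n^i+\gamma v_n(X_n^i),\qquad v_n=w_nG_n[\mu_n].$$
Every probability measure satisfies $\|G[\mu]\|\le N$. So $wG[\mu]$ and its derivatives are negligible outside $\mathcal B_R$.

### 4.1 Tracking the target

The particles lag behind $\pi_s$ by about $\eta$, which is far larger than the accuracy we want. We therefore compare them with corrected densities $\bar p_n$. High-order corrections for deterministic particle systems go back to Oelschläger (1990). The failure of $x\mapsto x+\gamma v(x)$ to carry $\bar p_n$ to $\bar p_{n+1}$ is measured by
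$$\Lambda_n[v](x)=\log\bar p_n(x)-\log\bar p_{n+1}(x+\gamma v(x))-\log\det(I+\gamma\nabla v(x)).\tag{7}$$

**Lemma 4.1.** *There are deterministic probability densities $\bar p_n$ with $\bar p_0=p_0$ and $\bar p_n=p_*$ for $n\ge T/4$, such that $b_n=w_nG_n[\bar p_n]$ satisfies the following. For each $m$, $\|\log(\bar p_n/\pi_n)\|_{m,0}+\|b_n\|_{m,0}\lesssim\eta$. On $\mathcal B_{2R}$,*
$$|\Lambda_n[b_n]|\le\frac CT(\Omega_n+\theta),\qquad\Omega_n=(1-a_n)(\langle x\rangle^2+R^{3/2}).\tag{8}$$

### 4.2 The joint law

Studying the joint law of the SVGD particles is an idea of Banerjee et al. (2025). We need a pathwise version, relative to $\bar p_n$. Let $\mathcal U_n$ be the set of configurations whose empirical measure $\mu$ satisfies
$$\operatorname{supp}\mu\subset\mathcal B_{R+1},\qquad\mu(w_n^2)\le\sigma^{-2},\qquad\|G_n[\mu-\bar p_n]\|\le\Sigma\sqrt\theta.\tag{9}$$
On $\mathcal U_n$, Eq. 6 and Lemma 4.1 show that $v=w_nG_n[\mu]$ obeys $\gamma(|v|+|\nabla v|)\le\gamma\Sigma^2\le\eta^{1/3}$ everywhere.

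On the event $A_n=\{X_j\in\mathcal U_j\text{ for all }j<n\}$, define
$$H_n=\sum_{j<n}\mu_j(\Lambda_j[v_j])=\frac1N\sum_i\Big[\log\frac{p_0(X_0^i)}{\bar p_n(X_n^i)}-\sum_{j<n}\log\det\big(I+\gamma\nabla v_j(X_j^i)\big)\Big].\tag{10}$$

**Lemma 4.2.** *For $n\le T$ and every Borel function $\Xi\ge0$,*
$$\mathbb E\big[\mathbf 1_{A_n}e^{-NH_n}\,\Xi(X_n)\big]\le e^{N\theta}\int\Xi\,d\bar p_n^{\otimes N}.\tag{11}$$

So $H_n$ controls fluctuations as a relative entropy would. We then close a Gronwall inequality, following the relative entropy method (Yau, 1991; Jabin & Wang, 2018).

**Lemma 4.3.** *There is a permutation-invariant event $\mathcal G$, with $\mathbb P(\mathcal G^c)$ negligible, on which for all $n\le T$*
$$X_n\in\mathcal U_n,\qquad|H_n|\lesssim\theta,\qquad\mu_n(1-a_n)\lesssim\theta/\sigma.$$
*On $\mathcal G$, for every vector field $U$, matrix field $V$, and $e=w_nh$ with $h\in\mathcal H$,*
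$$|(\mu_n-\bar p_n)(U\cdot e+V:\nabla e)|\lesssim\sigma\Sigma\sqrt\theta\,\big(\|U\|_{d+1,q}+\|V\|_{d+1,q}\big)\|h\|.\tag{12}$$

### 4.3 Error on smooth functions

An entropy of order $\theta$ only gives errors of order $\sqrt\theta$, which is the Monte Carlo rate. However, the nonlinear part of the dynamics is quadratic in these errors, and the linear part damps smooth observables.

**Lemma 4.4.** *Let $j_0=\lceil R^2/\gamma\rceil$. On $\mathcal G$, for $m\ge d$ and $T/4+j_0\le n\le T$,*
$$\mathrm{err}_{m+4}(\mu_n)\lesssim\sigma\max_{n-j_0\le j<n}\mathrm{err}_m(\mu_j)+\Sigma^2\theta.\tag{13}$$

## 5 Conclusions

With the reweighted kernel, SVGD produces nearly independent samples that also form a nearly optimal equal-weight integration rule. It does so with $N^{1+\delta}$ gradient evaluations. With a weaker reweighting, the slow motion of the tails raises the cost exponent from $1$ to $2-\alpha$. It remains open whether annealing can be removed, and how the cost depends on the dimension.

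## REFERENCES

Anonymous. Local KL convergence rate for Stein variational gradient descent with reweighted kernel. Manuscript under double-blind review, n.d.

K. Balasubramanian, S. Banerjee, and A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.

S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627, 2026.

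F. D'Angelo and V. Fortuin. Annealed Stein variational gradient descent. arXiv:2101.09815, 2021.

A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. *JMLR*, 24, 2023.

K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 125, 1994.

M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

J. Han and Q. Liu. Stein variational adaptive importance sampling. arXiv:1704.05201, 2017.

J. Han and Q. Liu. Stein variational gradient descent without gradient. *ICML*, 2018.

P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 214, 2018.

A. Korba, A. Salim, M. Arbel, G. Luise, and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

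Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

Z. Liu, S. Ghosh, Y. Lu, and T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2026.

K. Oelschläger. Large systems of interacting particles and the porous medium equation. *J. Differential Equations*, 88, 1990.

A. Salim, L. Sun, and P. Richtárik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. *ICML*, 2022.

J. Shi and L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. *NeurIPS*, 2023.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 8, 1990.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23, 1995.

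H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.*, 22, 1991.

## A Comparison of the guarantees in Section 3

| Work | Setting | Criterion | Guarantee |
|---|---|---|---|
| Anonymous (n.d.) | Population flow, local, trajectory assumptions | KL | $e^{-ct}$ plus a small error |
| Carrillo et al. (2024) | Population flow, nonsmooth weighted kernel | KL | $e^{-ct}$ |
| Shi & Mackey (2023) | Particles, discrete time | KSD | $(\log\log N)^{-1/2}$ |
| Banerjee et al. (2025); Z. Liu et al. (2026) | Particles, discrete time | Averaged KSD | $N^{-1/2}$ in $N^2$ or more steps |
| Banerjee & Kim (2026) | Particles with Langevin noise | KSD | $e^{-ct}+N^{-1/2}$ |
| Theorem 3.1, $\alpha=1$ | Particles, discrete time, annealed | Last-iterate KL and $\mathrm{err}_m$ | $N^{-1+\delta}$ in $N^\delta$ steps |

The earlier results need fewer derivatives of the target, and several of them give polynomial dependence on $d$.

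## B Proofs of the lemmas in Section 4

### B.1 Two auxiliary estimates

**Lemma B.1.** *Let $f\in\mathcal F$ and $\pi\propto e^{-f}$, and let $P_t$ be the semigroup of $\mathcal L=\Delta-\nabla f\cdot\nabla$. For $m\ge0$ and $q\ge2$,*
$$\|P_t\varphi-\pi(\varphi)\|_{m,q}\le Ce^{-ct}\|\varphi\|_{m,q}.$$

*Proof.* We use Harris' theorem (Hairer & Mattingly, 2011). Suppose a Markov kernel satisfies $PW\le\lambda W+C$ with $W\ge0$ and $\lambda<1$. Suppose also that $P(x,\cdot)$ dominates a fixed nonzero measure on $\{W\le r\}$, for some $r>2C/(1-\lambda)$. Then $P^n\varphi$ converges geometrically to its stationary mean in the norm $\sup|\varphi|/(1+W)$, with constants depending only on these data.

By [A$_2$], $W=\langle x\rangle^q$ satisfies $\mathcal LW\le-cW+C$. The transition density of $P_1$ is
$$e^{(f(x)-f(y))/2}\,k_{\sqrt2}(x-y)\;\mathbb E\exp\Big(-\int_0^1\big(\tfrac14|\nabla f|^2-\tfrac12\Delta f\big)\,dt\Big),$$
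where the integral is along a Brownian bridge from $x$ to $y$. By Jensen's inequality this is bounded below on compact sets, uniformly over $\mathcal F$. The case $m=0$ follows.

Let $dY_t=-\nabla f(Y_t)dt+\sqrt2\,dB_t$ with $Y_0=x$. By [A$_1$], all $x$-derivatives of $Y_t$ are bounded by deterministic constants for $t\le1$. So $P_t$ is bounded in $\|\cdot\|_{m,q}$ for $t\le1$. The formula of Elworthy & Li (1994) reads
$$\nabla P_1\varphi=2^{-1/2}\,\mathbb E\Big[\varphi(Y_1)\int_0^1(\nabla_xY_t)^\top dB_t\Big].$$
Differentiating it $j$ times and applying Cauchy–Schwarz gives $\|P_1\varphi\|_{j+1,q}\le C\|\varphi\|_{j,q}$. For $t\ge m$, write $P_t=P_1^mP_{t-m}$ and use the case $m=0$. □

Let $\rho$ be smooth, with all derivatives of polynomial growth. Let $\mathcal I_s\rho$ be the solution in the same class of
$$-\mathcal L_s\psi=\rho-\pi_s(\rho),\qquad\psi(0)=0.$$
Up to a constant it equals $\int_0^\infty(P_t\rho-\pi_s(\rho))dt$, so $\mathcal I_s$ is bounded in each $\|\cdot\|_{m,q}$ with $q\ge2$. It is unique because $\pi_s(|\nabla\psi|^2)=-\pi_s(\psi\mathcal L_s\psi)$.

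Uniqueness gives $\mathcal I_{s'}-\mathcal I_s=\mathcal I_{s'}(\mathcal L_{s'}-\mathcal L_s)\mathcal I_s$. Hence $\partial_s\mathcal I_s=-\mathcal I_s(\nabla\partial_sf_s\cdot\nabla)\mathcal I_s$. By induction, $\partial_s^j\mathcal I_s$ is bounded from $\|\cdot\|_{m+j,q}$ to $\|\cdot\|_{m,q+j}$.

Next, with $\xi\sim\mathcal N(0,I)$, define
$$S_sF(x)=\mathbb E\big[F(x+\sigma\xi)\,e^{(f_s(x)-f_s(x+\sigma\xi))/2}\big].$$
Then
$$\int w(x)k_\sigma(x-y)w(y)F(y)\pi(y)\,dy=Z^{-1}a(x)\,S(aF)(x).\tag{14}$$

**Lemma B.2.** *On $\mathcal B_{3R}$, for $\omega=1$ and for $\omega=1-a$,*
$$|\partial^\nu(S-I)(\omega F)|\lesssim\sigma\,\omega\,\|F\|_{|\nu|+1,q}.\tag{15}$$
*Consequently, on $\mathcal B_{3R}$,*
$$\big|\partial^\nu\big(SF-aS(aF)-(1-a^2)F\big)\big|\lesssim\sigma(1-a)\|F\|_{|\nu|+1,q}.\tag{16}$$

*Proof.* Put $Q_t=(f(x)-f(x+t\sigma\xi))/2$. Then
$$(S-I)(\omega F)(x)=\sigma\int_0^1\mathbb E\Big[e^{Q_t}\,\big(\xi\cdot(\nabla-\tfrac12\nabla f)\big)(\omega F)(x+t\sigma\xi)\Big]dt.\tag{17}$$
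For $|x|\le3R$ we have $3|Q_t|\le C(\sigma R|\xi|+\sigma^2|\xi|^2)\le1+|\xi|^2/4$. By Eq. 5, $|\partial^\nu\omega|\le C\langle x\rangle^{|\nu|}\omega$ and $\omega(x+t\sigma\xi)\le\omega(x)e^{2|Q_t|}$. Differentiating Eq. 17 only adds factors polynomial in $R$ and $|\xi|$, which proves Eq. 15.

The function differentiated in Eq. 16 equals $(1-a)(S-I)(aF)+(S-I)((1-a)F)$, so Eq. 15 applies to both terms. □

### B.2 Proof of Lemma 4.1

For a smooth function of $(s,x)$, write $F=\mathcal O(\lambda)$ on a set if each of its derivatives in $s$ and $x$, including order zero, is $\lesssim\lambda$ in absolute value there, uniformly in $s\in\mathbb R$. Suppose $F=\mathcal O(\lambda)$ on $\mathbb R^d$. Then on $\mathcal B_{3R}$ we have $\mathcal IF=\mathcal O(\lambda)$ and $(S-I)F=\mathcal O(\sigma\lambda)$. The second bound follows by differentiating Eq. 17 in $s$ as well.

Given $u=\mathcal O(\eta)$ supported in $\mathcal B_{3R}$, set
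$$\hat u_s=u_s-\log\pi_s(e^{u_s}),\qquad\bar p_s=\pi_se^{\hat u_s},\qquad F_s=\nabla e^{\hat u_s},\qquad\bar v_s=-Z_s^{-1}S_sF_s.$$
Let $s'=s+\gamma\eta$. Define $\Lambda_s$ by Eq. 7 with the pair $(\bar p_s,\bar p_{s'})$, and put $\mathcal R[u]=\gamma^{-1}\Lambda_s[\bar v_s]$. The derivative of $\Lambda_s$ at $v$ in the direction $e$ is $-\gamma\ell_v[e]$, where
$$\ell_v[e]=\nabla\log\bar p_{s'}(x+\gamma v)\cdot e+\operatorname{tr}\big((I+\gamma\nabla v)^{-1}\nabla e\big).\tag{18}$$
If $v=\mathcal O(\eta)$, then $\ell_v-\mathcal D_s$ is a first-order operator with coefficients $\mathcal O(\eta)$ on $\mathcal B_{3R}$.

*Step 1: linearization.* Let $\psi=\mathcal O(\lambda)$ be supported in $\mathcal B_{3R}$, with $\lambda\le\eta$. We claim
$$\mathcal R[u+\psi]-\mathcal R[u]=Z^{-1}\mathcal L\psi+\mathcal O(\sigma\lambda)\quad\text{on }\mathcal B_{3R}.\tag{19}$$
Differentiate along $u+t\psi$. The derivative of $\hat u$ is $\tilde\psi=\psi-\bar p(\psi)=\mathcal O(\lambda)$. The derivative of $\bar v$ is $\dot v=-Z^{-1}\nabla\psi+\mathcal O(\sigma\lambda)$. So the derivative of $\mathcal R$ is
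$$\gamma^{-1}\big[\tilde\psi_s(x)-\tilde\psi_{s'}(x+\gamma\bar v)\big]-\ell_{\bar v}[\dot v].$$
The first term is $\mathcal O(\eta\lambda)$, because $s'-s=\gamma\eta$ and $\bar v=\mathcal O(\eta)$. The second is $Z^{-1}\mathcal L\psi+\mathcal O(\sigma\lambda)$. Integrating in $t$ gives Eq. 19.

*Step 2: iteration.* We have $\mathcal R[0]=\eta r$, where $r_s=(\log\pi_s-\log\pi_{s'})/(s'-s)$. The function $r$ and its $s$-derivatives are bounded by constants in every $\|\cdot\|_{m,2}$.

Choose cutoffs $\zeta_j$ with bounded derivatives, supported in $\mathcal B_{3R-j}$ and equal to one on $\mathcal B_{3R-j-1}$. Start with $u^1=\eta\zeta_0Z\mathcal Ir$. By Eq. 19, the following holds for $j=1$:
$$\mathcal R[u^j]=c_j(s)+\rho_j,\qquad\rho_j=\mathcal O(\eta\sigma^j)\text{ on }\mathcal B_{3R-j},$$
where $c_j$ does not depend on $x$. If it holds for $j$, then Eq. 19 gives it for $u^{j+1}=u^j+\zeta_jZ\mathcal I(\zeta_j\rho_j)$.

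Stop at $J=\lceil9(6d+12)/\delta\rceil$, so that $\sigma^J\le N^{-3}$, and let $u=u^J$. Then $u=u^1+\mathcal O(\eta\sigma)$. By induction, $u^j_s=0$ for $s\le1/8-j/T$ and for $s\ge1/4$. This gives the stated values of $\bar p_n$ at both ends.

*Step 3: the constant.* The map $x\mapsto x+\gamma\bar v(x)$ is $C^1$-close to the identity on $\mathcal B_{2R}$. It is therefore injective there, and its image contains $\mathcal B_R$. Changing variables shows that $\int_{\mathcal B_{2R}}e^{-\gamma\mathcal R[u]}\bar p_s$ differs negligibly from one. So does $\bar p_s(\mathcal B_{2R})$. Hence $|c_J|\lesssim N^{-3}$, and
$$|\Lambda_s[\bar v]|\le\gamma N^{-2}\le\theta/T\quad\text{on }\mathcal B_{2R}.$$

*Step 4: the cutoff $a$.* Integration by parts and Eq. 14 give $b=-Z^{-1}aS(aF)$. Thus every $x$-derivative of $b$ is $\lesssim\eta$ on $\mathcal B_{3R}$, and it is negligible outside $\mathcal B_R$. By Eq. 16, on $\mathcal B_{2R}$,
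$$b-\bar v=\eta(1-a^2)\nabla\mathcal Ir+e',\qquad|e'|+|\nabla e'|\lesssim\sigma\eta(1-a).$$
Integrate Eq. 18 along the segment from $\bar v$ to $b$. Since $\gamma\eta=1/T$, we get
$$|\Lambda[b]-\Lambda[\bar v]|\le\frac1T\Big(\big|\mathcal D\big((1-a^2)\nabla\mathcal Ir\big)\big|+(1-a)\Big).$$
Both $|\mathcal L\mathcal Ir|$ and $|\nabla\mathcal Ir|$ are at most $C\langle x\rangle^2$. By Eq. 5, the right side is at most $CT^{-1}(1-a)(\langle x\rangle^2+a\langle x\rangle^3)$. Finally, $a\le\min(1,Ne^{-f})$ implies $a\langle x\rangle^3\le CR^{3/2}$. This proves Eq. 8. □

### B.3 Proof of Lemma 4.2

Let $\Psi_n$ be the smooth map of $\mathbb R^{Nd}$ that performs iteration $n$, and put $\phi(y)=G_n[\delta_y]$. Since $\langle\phi(y),h\rangle=\mathcal D(wh)(y)$, Eq. 6 gives $\|\nabla\phi(y)\|\lesssim\sigma^{-d/2-2}w(y)$ on $\mathcal B_{2R}$.

*Injectivity on $\mathcal U_n$.* Suppose $x,y\in\mathcal U_n$ have the same image. Their velocity fields differ by $wh$, where $h=N^{-1}\sum_i(\phi(x^i)-\phi(y^i))$. Both fields have $\gamma|\nabla v|\le1/2$, so
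$$|x^i-y^i|\le2\gamma|(wh)(x^i)|\le C\gamma\sigma^{-d/2}w(x^i)\|h\|.$$
Also $|x^i-y^i|\le2\eta^{1/3}$, so Eq. 5 gives $w\le2w(x^i)$ on the segment between the two points. Therefore
$$\|h\|\lesssim\gamma\sigma^{-d-2}\,\frac1N\sum_iw(x^i)^2\,\|h\|\le\gamma\sigma^{-d-4}\|h\|.$$
This forces $h=0$, and then $x=y$.

*The Jacobian on $\mathcal U_n$.* We have $\nabla\Psi_n=\mathbf D+\gamma\mathbf E\mathbf F$. Here $\mathbf D$ is block diagonal with blocks $I+\gamma\nabla v(x^i)$. The operators $\mathbf E:\mathcal H\to\mathbb R^{Nd}$ and $\mathbf F:\mathbb R^{Nd}\to\mathcal H$ are
$$\mathbf Eh=N^{-1/2}\big((wh)(x^i)\big)_i,\qquad\mathbf Fy=N^{-1/2}\sum_j\nabla\phi(x^j)y^j.$$
By Eq. 9, their squared Hilbert–Schmidt norms are $\lesssim\sigma^{-d-2}$ and $\lesssim\sigma^{-d-6}$. So $\gamma\mathbf D^{-1}\mathbf E\mathbf F$ has trace norm at most $\gamma\Sigma/2\le1/2$. A matrix $\mathbf A$ of trace norm $t\le1/2$ satisfies $\det(I+\mathbf A)\ge e^{-2t}$. Hence
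$$\det\nabla\Psi_n\ge e^{-\gamma\Sigma}\det\mathbf D.$$

The map $X_0\mapsto X_n$ is thus injective on $A_n$. Since $T\gamma\Sigma=\eta^{-4/3}\le N\theta$, Eq. 10 gives, on $A_n$,
$$e^{-NH_n}p_0^{\otimes N}(X_0)\le e^{N\theta}\,\bar p_n^{\otimes N}(X_n)\det\frac{\partial X_n}{\partial X_0}.$$
Multiply by $\Xi(X_n)$, integrate over $A_n$, and change variables. □

### B.4 Proof of Lemma 4.3

Apply Eq. 11 with $\Xi=\prod_ie^{\psi(x^i)}$ and use Markov's inequality. Outside an event of probability $e^{-N\theta}$, the event $A_n$ implies
$$\mu_n(\psi)\le H_n+\log\bar p_n(e^\psi)+2\theta.\tag{20}$$
Let $\mathcal G$ be the event that all $X_0^i$ lie in $\mathcal B_R$ and that this implication holds for all $n\le T$ and all $\psi$ in the list
$$R^{-3/4}\Omega_n,\qquad\pm\sqrt\theta\,w_n\cos(k\cdot x/R),\qquad\pm\sqrt\theta\,w_n\sin(k\cdot x/R)\qquad(k\in\mathbb Z^d,\ |k|\le N).$$
There are polynomially many conditions and $N\theta=N^{2\delta/3}$, so $\mathbb P(\mathcal G^c)$ is negligible. We work on $\mathcal G$.

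*Step 1: the tails.* Convexity of the exponential and $\bar p_n\le2\pi_n$ give
$$\bar p_n\big(e^{R^{-3/4}\Omega_n}-1\big)\le2\int(1-a)\exp\big(R^{3/4}+R^{-3/4}\langle x\rangle^2\big)\pi_n\lesssim\theta.$$
For the last bound, use $(1-a)\pi_n\le C\theta$ on $\{|x|^2\le C'R\}$ and the Gaussian decay of $\pi_n$ elsewhere, with $C'$ large. By Eq. 20 there is a deterministic $\Theta\lesssim\theta$ such that $A_n$ implies
$$\mu_n(\Omega_n)+\theta\le R^{3/4}(H_n+\Theta).\tag{21}$$

We prove by induction that $A_n$ holds and $H_n\le\theta/\sigma$. This is clear for $n=0$. Assume it up to $n$. Every earlier step has length at most $\eta^{1/3}$, and steps starting outside $\mathcal B_R$ are negligible. So $\mu_n$ is supported in $\mathcal B_{R+1}$. By Eqs. 5 and 21,
$$\theta\mu_n(w^2)\le\mu_n(1-a)\lesssim\theta/\sigma.$$

*Step 2: fluctuations.* For $|\psi|\le1$ we have $\log\bar p_n(e^\psi)\le\bar p_n(\psi)+\bar p_n(\psi^2)$. Since $\bar p_n(w^2)\lesssim1$, Eq. 20 gives
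$$|(\mu_n-\bar p_n)(we^{ik\cdot x/R})|\lesssim\sqrt\theta/\sigma\qquad(|k|\le N).$$
Let $\zeta$ be a cutoff with bounded derivatives, supported in $\mathcal B_{2R}$ and equal to one on $\mathcal B_{R+1}$. Given a function $F$, expand $\zeta F$ in the functions $e^{ik\cdot x/R}$ on their period cube. The coefficients are $\lesssim\langle k\rangle^{-d-1}\|F\|_{d+1,q}$.

The terms with $|k|>N$ contribute $\lesssim N^{-1}\theta^{-1/2}\le\sqrt\theta$, times $\|F\|_{d+1,q}$. The series differs from $F$ only outside $\mathcal B_{R+1}$, where $\mu_n$ has no mass and the contribution of $w\bar p_n$ is negligible. Thus
$$|(\mu_n-\bar p_n)(wF)|\lesssim\sigma^{-1}\sqrt\theta\,\|F\|_{d+1,q}.$$

Apply this to $F=w^{-1}(U\cdot e+V:\nabla e)$, with a larger $q$. By Eqs. 5 and 6, the derivatives of $h$ cost a factor $\sigma^{-3d/2-2}\|h\|$. Since $\sigma^{-3d/2-3}\le\sigma\Sigma$, we obtain Eq. 12.

From now on let $g=G_n[\mu_n-\bar p_n]$ and $e=wg$, so that $v_n=b_n+e$. By definition, $\|g\|^2=(\mu_n-\bar p_n)(\mathcal De)$. Eq. 12 therefore gives $\|g\|\le\Sigma\sqrt\theta$. Hence $X_n\in\mathcal U_n$ and $A_{n+1}$ holds.

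*Step 3: the increment of $H_n$.* Let $\ell=\ell_{b_n}$, as in Eq. 18. The Hessian of $\log\bar p_{n+1}$ is bounded, so Taylor's formula gives
$$H_{n+1}-H_n\le\mu_n(\Lambda_n[b_n])-\gamma\mu_n(\ell[e])+C\gamma^2\mu_n(|e|^2+|\nabla e|^2).\tag{22}$$
The last term is $\lesssim\gamma^2\sigma^{-d-4}\|g\|^2$, hence at most $\gamma\|g\|^2/4$. For the middle term, write
$$\mu_n(\ell[e])=\|g\|^2+(\mu_n-\bar p_n)\big((\ell-\mathcal D)[e]\big)+\bar p_n(\ell[e]).$$
The coefficients of $\ell-\mathcal D$ are $\lesssim\eta$ in $\|\cdot\|_{d+1,1}$. By Eq. 12, the second summand has absolute value at most $\eta\Sigma\sqrt\theta\|g\|$.

For the third summand, let $\Phi=I+\gamma b_n$, a diffeomorphism of $\mathbb R^d$. Then $e^{-\Lambda_n[b_n]}\bar p_n=(\bar p_{n+1}\circ\Phi)\det\nabla\Phi$ is a probability density, and
$$\int\ell[e]\,e^{-\Lambda_n[b_n]}\bar p_n=\int\nabla\cdot\big(\bar p_{n+1}\,(e\circ\Phi^{-1})\big)=0.$$
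So $\bar p_n(\ell[e])=\bar p_n\big(\ell[e](1-e^{-\Lambda_n[b_n]})\big)$. Outside $\mathcal B_{2R}$, $|\ell[e]|$ is at most a negligible multiple of $\|g\|$. Inside, $|\ell[e]|\lesssim\sigma^{-d/2-1}\theta^{-1/2}\|g\|$, and Eq. 8 gives $\int_{\mathcal B_{2R}}|1-e^{-\Lambda_n[b_n]}|\bar p_n\lesssim\theta/T$. The third summand therefore also has absolute value at most $\eta\Sigma\sqrt\theta\|g\|$.

Insert these bounds in Eq. 22 and use
$$-\tfrac34\gamma\|g\|^2+2\gamma\eta\Sigma\sqrt\theta\|g\|\le2\gamma\eta^2\Sigma^2\theta\le\theta/T.$$
Together with Eqs. 8 and 21, this yields
$$0\le H_{n+1}+\Theta\le(1+CR^{3/4}/T)(H_n+\Theta).$$
Iterating from $H_0=0$ gives $|H_{n+1}|\le\Theta e^{CR^{3/4}}\lesssim\theta$. In particular $H_{n+1}\le\theta/\sigma$, which closes the induction. □

### B.5 Proof of Lemma 4.4

Let $j\ge T/4$ and $\tilde\mu_j=\mu_j-p_*$. Then $b_j=0$ and $v_j=wG[\tilde\mu_j]$, with $\|G[\tilde\mu_j]\|\le\Sigma\sqrt\theta$. Multiplying a test function by the cutoff $\zeta$ of Appendix B.4 shows that
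$$|\tilde\mu_j(\psi)|\lesssim(\mathrm{err}_m(\mu_j)+\theta)\|\psi\|_{m,q}.\tag{23}$$

Let $\|\varphi\|_{m+4,2}\le C$. Taylor's formula gives
$$\tilde\mu_{j+1}(\varphi)-\tilde\mu_j(\varphi)=\gamma\,p_*(\nabla\varphi\cdot v_j)+\gamma\,\tilde\mu_j(\nabla\varphi\cdot v_j)+E_j,\qquad|E_j|\lesssim\gamma^2\mu_j(|v_j|^2).$$
By Eqs. 6, 9 and 12, the last two terms are $\lesssim\gamma\Sigma^2\theta$ in absolute value. Fubini's theorem and Eq. 14 give
$$p_*(\nabla\varphi\cdot v_j)=Z^{-1}\tilde\mu_j\big(\mathcal D(aS(a\nabla\varphi))\big).$$

Decompose
$$\mathcal D(aS(a\nabla\varphi))=\mathcal L\varphi+\zeta\,\mathcal D(S-I)\nabla\varphi+\rho.$$
By Eq. 15, the middle term is $\lesssim\sigma$ in $\|\cdot\|_{m,0}$. By Eq. 16, $|\rho|\lesssim1-a$ on $\mathcal B_{R+1}$. Outside that ball the left side is negligible by Eq. 14, so $|\rho|\lesssim\langle x\rangle^3$ there. Lemma 4.3 then gives $|\tilde\mu_j(\rho)|\lesssim\theta/\sigma$.

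Let $\tau=\gamma/Z$. We have
$$P_\tau\varphi-\varphi-\tau\mathcal L\varphi=\int_0^\tau(\tau-t)P_t\mathcal L^2\varphi\,dt,$$
which is at most $C\gamma^2$ in $\|\cdot\|_{m,4}$ by Lemma B.1. Combining these estimates with Eq. 23,
$$|\tilde\mu_{j+1}(\varphi)-\tilde\mu_j(P_\tau\varphi)|\lesssim\gamma\big(\sigma\,\mathrm{err}_m(\mu_j)+\Sigma^2\theta\big).$$

We now telescope, as in the weak error analysis of Talay & Tubaro (1990). Let $\|\varphi\|_{m+4,0}\le1$. Apply the last bound to $P_{(n-1-j)\tau}\varphi$ for $n-j_0\le j<n$, which Lemma B.1 allows. Sum over $j$, noting that $j_0\gamma\le2R^2$. The remaining term $\tilde\mu_{n-j_0}(P_{j_0\tau}\varphi)$ is negligible by Lemma B.1, because $j_0\tau\ge cR^2$. This proves Eq. 13. □

## C PROOFS OF THE MAIN RESULTS IN SECTION 3

### C.1 Proof of Theorem 3.1

Eq. 3 gives $T\le2\eta^{-2}N^{1-\alpha}\le N^{1-\alpha+\delta}$. Take $\mathcal G$ from Lemma 4.3. On $\mathcal G$ we have $N|H_T|\lesssim N\theta=N^{2\delta/3}$. Since $\bar p_T=p_*$ and $\mathbb P(\mathcal G)\ge1/2$, Lemma 4.2 gives
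$$\mathbb E[\Xi(X_T)\mid\mathcal G]\le e^{N^\delta}\int\Xi\,dp_*^{\otimes N}\qquad\text{for all }\Xi\ge0.$$
The conditional law thus has KL divergence at most $N^\delta$ from $p_*^{\otimes N}$. It is exchangeable, and KL divergence from a product measure is superadditive over disjoint blocks of coordinates. This proves (i).

For (ii), let $J$ be as in Appendix B.2 and $m=d+4J$. We have $Jj_0\le T/2$, because $R^2\eta\to0$. Starting from $\mathrm{err}_d\le2$, apply Lemma 4.4 $J$ times:
$$\mathrm{err}_m(\mu_T)\lesssim\sigma^J+\Sigma^2\theta\le2N^{-1+8\delta/9}.$$
Hence $\mathrm{err}_m(\mu_T)\le N^{-1+\delta}$ for large $N$. □

### C.2 Proof of Proposition 3.2

By repeating points, we may assume that $N$ is large. Choose $y$ with $p_*(\mathcal B(y,2))=1/(2N)$. Then $|y|\le C\sqrt{\log N}$, so $f_*$ oscillates by at most $C\sqrt{\log N}$ on this ball. Hence $p_*(\mathcal B(y,1/2))\ge N^{-1}e^{-C\sqrt{\log N}}$.

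If $\mathcal B(y,1)$ contains no point, test against a bump supported there and equal to one on $\mathcal B(y,1/2)$. Otherwise, test against a bump with values in $[0,1]$, supported in $\mathcal B(y,2)$ and equal to one on $\mathcal B(y,1)$. In that case the error is at least $1/N-1/(2N)$. □

### C.3 Proof of Theorem 3.3

The idea is that SVGD increases an empirical likelihood ratio, which smooth maps can increase only slightly. This limits how far the particles travel.

Put $\kappa=\delta/10$, and choose $z$ with $\lambda:=e^{-|z|^2/2}=\epsilon^{1-4\kappa}$. If $N<\epsilon^{-1+3\kappa}$, Proposition 3.2 already gives $\mathrm{err}_m(\mu_T)>\epsilon$. So assume
$$\epsilon^{-1+3\kappa}\le N\le\epsilon^{-2}.$$
Let $\varphi$ be the translate to $z$ of a fixed nonzero smooth bump with values in $[0,1]$, supported in $\mathcal B_{1/2}$. Both $p_0(\varphi)$ and $p_0(\mathcal B(z,2))$ equal $\lambda\epsilon^{o(1)}$, and
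$$p_*(\varphi)=(e^{-c_\chi}+o(1))\,p_0(\varphi).\tag{24}$$

*Step 1: the initial sample.* Let $r=\sqrt{2\log N}+1$, and fix an integer $l$ with $3d/(l-1)<\kappa/2$. For a map $\Phi=I+h$ on $\mathcal B_r$, define
$$[h]_l=\max_{|\nu|\le l}\sigma^{|\nu|-1}\sup_{\mathcal B_r}|\partial^\nu h|,\qquad\mathcal J(\Phi)=\mu_0\big(\log\det\nabla\Phi-f_0\circ\Phi+f_0\big).$$
With probability $1-o(1)$, all of the following hold.

(a) Every $X_0^i$ lies in $\mathcal B_r$.

(b) $\mu_0\big((2+|x|)^2e^{\alpha(|x|+1)^2/2}\big)\le C_{d,\alpha}$.

(c) $\mu_0(\varphi)=(1+o(1))p_0(\varphi)$ and $\mu_0(\mathcal B(z,2))\le2p_0(\mathcal B(z,2))$.

(d) $\mathcal J(I+h)\le\sigma^{-d}\epsilon^{-\kappa}/N$ for every $h$ with $[h]_l\le1/(2d)$.

Item (a) is the Gaussian tail bound. Item (b) is the law of large numbers, using $\alpha<1$. Item (c) follows from Chebyshev's inequality, since $N\lambda\ge\epsilon^{-\kappa}$.

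For (d) we bound a likelihood ratio over a net, as in Wong & Shen (1995). Each map in (d) is injective on $\mathcal B_r$, so
$$\mathbb E\big[\mathbf 1_{(a)}e^{N\mathcal J(\Phi)}\big]=p_0(\Phi(\mathcal B_r))^N\le1.$$
The unit ball of $C^k$ on a Euclidean ball of radius $\varrho\ge1$ has a uniform $t$-net of log-size at most $C\varrho^dt^{-d/k}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Apply this with $k=l-1$ to $y\mapsto\sigma^{-1}h(\sigma y)$ and its first derivatives. The class in (d) then has an $\epsilon^3$-net in $[\cdot]_1$, made of its own elements, of log-size at most $\sigma^{-d}\epsilon^{-\kappa/2}$. Passing to the net changes $\mathcal J$ by at most $Cr\epsilon^3\le1/N$. Markov's inequality and a union bound give (d).

The rest of the argument is deterministic, so it allows adaptive kernels.

*Step 2: the particles barely move.* Write Eq. 1 as $x\mapsto x+v_n(x)$, and let $D_n$ be the norm of $v_n$ in the vector-valued Hilbert space of $K_n$. The reproducing property gives
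$$D_n^2=\mu_n(\nabla\cdot v_n-\nabla f^{(n)}\cdot v_n),\qquad|\partial^\nu v_n(x)|^2\le D_n^2\,\partial_x^\nu\partial_y^\nu K_n(x,y)\big|_{y=x}.$$
Since $f^{(n)}\le f_0+1$, Eq. 2 implies on $\mathcal B_{r+1}$
$$\sigma^{|\nu|-1}|\partial^\nu v_n|\le AD_n\quad(|\nu|\le l),\qquad A=N^{\alpha/2}\epsilon^{-o(1)}.$$

We claim that $A\sum_{n<T}D_n\le\epsilon^\kappa$. If not, choose $n<T$ and $t_n\in(0,1]$, with $t_j=1$ for $j<n$, such that $A\sum_{j\le n}t_jD_j=\epsilon^\kappa$. Set $\Phi_0=I$ and $\Phi_{j+1}=(I+t_jv_j)\circ\Phi_j$.

While $[\Phi_j-I]_l\le1$, the chain rule gives $[\Phi_{j+1}-\Phi_j]_l\le CAt_jD_j$. So $[\Phi_j-I]_l\le C\epsilon^\kappa$ for all $j\le n+1$, and (d) applies to these maps.

For $\|\mathbf A\|_{\rm op}\le1/2$ we have $\log\det(I+\mathbf A)\ge\operatorname{tr}\mathbf A-\|\mathbf A\|_F^2$. Therefore
$$\mathcal J(\Phi_{j+1})-\mathcal J(\Phi_j)\ge t_j\Big[D_j^2-\mu_j\big(|\nabla\chi(\cdot-z)|\,|v_j|\big)-\mu_j\big(|v_j|^2+\|\nabla v_j\|_F^2\big)\Big].$$
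By Eq. 2 and (b), the last term is at most $D_j^2/4$ if $c_1(d,\alpha)$ is small enough. By Eq. 2 and (c), the middle term is at most $\Gamma D_j$, with $\Gamma=\lambda^{1-\alpha/2}\epsilon^{-o(1)}$. The bracket is thus at least $D_j^2/2-\Gamma^2$.

Sum over $j$, use (d), and apply Cauchy–Schwarz:
$$\epsilon^{2\kappa}\le A^2T\sum_{j\le n}t_jD_j^2\le\epsilon^{-o(1)}\Big[\sigma^{-d}\epsilon^{-\kappa}(NT)N^{\alpha-2}+(NT)^2(\lambda/N)^{2-\alpha}\Big].$$
By the bounds on $N$ and $NT$, the two terms in the bracket are at most $\epsilon^{\delta-7\kappa}=\epsilon^{3\kappa}$ and $\epsilon^{2\delta-14\kappa}=\epsilon^{6\kappa}$. This is a contradiction for small $\epsilon$, and the claim follows.

*Step 3: the error.* Each particle has moved by at most $\epsilon^\kappa$. By (c),
$$|\mu_T(\varphi)-\mu_0(\varphi)|\le C\epsilon^\kappa\mu_0(\mathcal B(z,2))=o(p_0(\varphi)).$$
With Eq. 24, this gives $\mu_T(\varphi)\ge(1+2c)p_*(\varphi)$ for a fixed $c\in(0,1)$. Since $p_*(\varphi)=\epsilon^{1-4\kappa+o(1)}$, we conclude that $\mathrm{err}_m(\mu_T)>\epsilon$.

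Finally, let $p$ be the law of a uniformly chosen final particle, possibly conditioned on an event of probability $1-o(1)$. Because $\varphi\ge0$, we have $p(\varphi)\ge(1+c)p_*(\varphi)$. With $t=c/2$, the variational formula for KL divergence gives
$$\mathrm{KL}(p\|p_*)\ge t\,p(\varphi)-\log p_*(e^{t\varphi})\ge(ct-t^2)\,p_*(\varphi)>\epsilon.\qquad\square$$
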